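# Learning with Non-White Inputs: The Worst-Case Compounding Rate of Least-Squares Multi-step Predictors for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares single-step model of a stable, partially observed linear system has spectral radius at most one in the large-data limit, provided that the training inputs are white. Under other inputs the model can be unstable, and its errors can compound exponentially. We determine how fast they can compound, and how much multi-step training helps. We consider stable linear Gaussian systems driven by stationary linear Gaussian policies, possibly with feedback, in which each input carries at most $J$ nats about the history given the preceding input. A predictor that uses only the latest observation is fit by least squares over $k$ steps and rolled out for $H=nk$ steps. We give an exact formula for the supremum $R_k(J)$ of its limiting spectral radius over systems of all dimensions. Its worst-case loss, relative to the output variance, is $R_k(J)^{2(n-1)}$ up to a factor polynomial in $H$. For single-step models, $R_1(J)=\cosh\tau$ with $\tau\tanh(\tau/2)=J$. For fixed $J>0$, $\log R_k(J)=\sqrt{8Jk}+O(\log k)$. Thus $k$-step training reduces the worst-case compounding exponent only at the rate $1/\sqrt k$, and even one recursive step can produce a loss superpolynomial in $H$. The lower bounds use scalar open-loop inputs that are arbitrarily close to white noise in mean square.

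## I. Introduction

A forecast over $H$ steps can be produced by applying a single-step model $H$ times, by fitting all $H$ steps at once, or by applying a $k$-step model $H/k$ times. Somalwar, Lee, Pappas and Matni [1] compare the first two options for linear systems. They show that partial observability gives the single-step model the larger bias. They also limit the damage: the limiting single-step model has spectral radius at most one, so its errors cannot grow exponentially.

That analysis assumes white inputs, and [1] lists the removal of this assumption as a direction for future work. Logged data often violate it, since exploration signals are filtered and controllers react to observations. We ask what the best possible replacement for the spectral radius bound is, and how it depends on $k$. We answer both questions exactly, in terms of one information-theoretic measure of the input.

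### A. Related Work

*a) Multi-step identification:* The extended version [2] of [1] adds single-step models trained with a multi-step loss, and studies control performance. Both papers formulate the prediction problem with i.i.d. inputs, and both remove the inputs when they analyze bias. Multi-step fitting and rollout error bounds have also been studied for Koopman models [3], [4] and world models [5]. Rollout bounds of this kind typically take a norm or Lipschitz constant as given. Here the growth rate of the fitted model is the unknown.

*b) Stability of least-squares models:* Söderström and Stoica [6] showed that the least-squares model of a stable system can be unstable, and gave sufficient conditions for stability. Regalia and Stoica [7] and López-Valcarce and Dasgupta [8] proved stability for autoregressive inputs of sufficiently low order. These are the closest results to ours, and they correspond to the endpoint $J=0$. Plants whose models are stable under every input are studied in [9], and the repair of unstable fits in [10]. We know of no earlier sharp bound on the size of the instability, or on its dependence on the training horizon.

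*c) Analytical tools:* Our upper bound uses a form of Kalman's return difference identity [11], a coefficient estimate modeled on Potapov's multiplicative factorization [12], and Berger's power inequality [13]. The extremal function is the classical atomic singular inner function. The $e^{c\sqrt i}$ growth of the Taylor coefficients of its reciprocal is also classical.

### B. Contributions

For the linear Gaussian setting of Section II, in the large-data limit:

- We bound the spectral radius of the $k$-step least-squares model by an explicit quantity $R_k(J)$. The bound holds in all dimensions and allows feedback.
- We construct single-input, single-output, open-loop examples that approach this bound for every $k$ and every $J>0$.
- We determine the worst-case normalized rollout loss at horizon $H=nk$ to within a factor $66kn^4$.
- We show that, for fixed $J>0$, the worst-case compounding exponent per time step is asymptotic to $\sqrt{8J/k}$.

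The lower bounds are worst-case statements. The systems that approach them depend on the parameters of the problem, and their order and gain are not bounded.

**Notation:** $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm, and $\otimes$ is the Kronecker product. The numerical radius of a matrix is $w(X)=\max\{|a^*Xa|:a\in\mathbb C^d,\ \|a\|=1\}$. Logarithms are natural.

## II. Problem Formulation

As in [1], consider the system
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,\tag{1}$$
where $w_t$ and $v_t$ are independent i.i.d. standard normal sequences, $\rho(A)<1$, and $D_vD_v^\top\succ0$.

### A. Input Policies

The input is generated by a linear policy
$$q_{t+1}=A_qq_t+B_qu_t+L_qy_t,\qquad u_t=K_qq_t+K_yy_t+e_t.\tag{2}$$
Here $\rho(A_q)<1$, and $e_t\sim\mathcal N(0,\Sigma_e)$ is i.i.d. and independent of the other noises, with $\Sigma_e\succ0$. We assume that the closed loop is stable and in steady state, and call the pair (1)–(2) an *experiment*. This covers output feedback with exploration noise. It also covers every open-loop Gaussian ARMA input whose spectral density is positive definite on the unit circle.

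We measure the departure from white inputs by
$$\mathcal J\triangleq\frac12\log\frac{\det\operatorname{Cov}(u_t\mid u_{t-1})}{\det\Sigma_e}.$$
This is the conditional mutual information between $u_t$ and the history $(u_{<t},y_{\le t})$ given $u_{t-1}$. It vanishes for white inputs and for open-loop first-order autoregressive inputs. For $J>0$, let $\mathcal X(J)$ be the set of experiments, of all dimensions, with $\mathcal J\le J$.

### B. Single-step, Multi-step and $k$-step Predictors

Fix a training horizon $k\ge1$ and a number $m\ge0$ of past inputs, and write $U_t=u_{t-m:t+k-1}$. The $k$-step model is the least-squares regression of $y_{t+1:t+k}$ on $(y_t,U_t)$. The regressor has nonsingular covariance because $\Sigma_e$ and $D_vD_v^\top$ do. By ergodicity, the estimate from a rollout of length $N$ converges almost surely to the population regression
$$y_{t+j}=G_jy_t+G_j^uU_t+\varepsilon_t^{j},\qquad j=1,\dots,k,\tag{3}$$
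whose residuals are orthogonal to $(y_t,U_t)$.

To predict over $H=nk$ steps, set $\hat y_t=y_t$ and
$$\hat y_{t+lk+j}=G_j\hat y_{t+lk}+G_j^uU_{t+lk},\qquad 0\le l<n,\quad 1\le j\le k.\tag{4}$$
For $m=0$, the choices $k=1$ and $k=H$ give the single-step and direct multi-step predictors of [1]. The matrix applied repeatedly is $G_k$.

The *bias* of the predictor is
$$\mathcal B_{k,H}\triangleq\mathbf E\|y_{t+1:t+H}-\hat y_{t+1:t+H}\|^2,$$
evaluated under the policy that generated the training data. It is the almost sure limit of the loss of the fitted predictor. By Fatou's lemma, lower bounds on it also apply to the limit inferior of the expected loss.

Let $\Sigma_y=\operatorname{Cov}(y_t)$. The direct predictor is no worse than predicting zero, so
$$\mathcal B_{H,H}\le H\operatorname{tr}\Sigma_y.\tag{5}$$

## III. Worst-Case Instability

Let $b_0,\dots,b_{k-1}$ be the standard basis of $\mathbb R^k$. For $|\zeta|<1$, define the $k\times k$ matrix $Z_\zeta$ by
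$$Z_\zeta b_j=b_{j+1}\quad(j<k-1),\qquad Z_\zeta b_{k-1}=\zeta b_0.$$
Since $Z_\zeta^k=\zeta I$, any function analytic in the unit disc can be evaluated at $Z_\zeta$. Let
$$\phi(z)\triangleq\exp\Big(J\,\frac{1+z}{1-z}\Big)=\sum_{i\ge0}c_iz^i .$$
The coefficients $c_i$ are positive and increase with $J$. Hence $t\mapsto t\|\phi(Z_t)\|$ is continuous and strictly increasing on $[0,1)$. It vanishes at $0$ and is at least $te^J$. We may therefore define $r\in(0,1)$ and $R_k(J)>1$ by
$$r\,\|\phi(Z_r)\|=1,\qquad R_k(J)\triangleq\frac12\Big(r+\frac1r\Big).\tag{6}$$

The first proposition bounds the instability of the fitted model.

**Proposition 1.** *Let $J>0$, $k\ge1$ and $m\ge0$. For every experiment in $\mathcal X(J)$, with $\Pi=\operatorname{Cov}(y_t\mid U_t)$,*
$$\rho(G_k)\le w\big(\Pi^{-1/2}G_k\Pi^{1/2}\big)\le R_k(J).$$

The bound involves neither the dimensions nor the stability margin of the system. The next proposition shows that it cannot be lowered, even when $\rho(A)=0$.

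**Proposition 2.** *Let $J>0$, $k\ge1$, $m\ge0$ and $\epsilon>0$. There is an experiment in $\mathcal X(J)$ with nilpotent $A$, a scalar output, and a scalar open-loop moving-average input, such that*
$$G_k>R_k(J)-\epsilon.$$
*Moreover, the input can be coupled with an i.i.d. standard normal sequence $\tilde u_t$ so that $\mathbf E(u_t-\tilde u_t)^2<\epsilon$.*

The input in this construction is essentially white noise with a narrow, deep notch at frequency zero. The notch removes almost no power, but it lowers the entropy rate by $J$. The system has a large gain inside the notch. Since $R_k(J)$ does not depend on $m$, no fixed number of past inputs improves the worst case.

### A. Comparison

For each $t<1$ we have $t\|\phi(Z_t)\|\to t$ as $J\to0$, so $R_k(J)\to1$. Proposition 1 therefore gives $\rho(G_k)\le1$ when $\mathcal J=0$, which contains the spectral radius lemma of [1]. Proposition 2 with large $J$ shows that no finite bound, uniform over systems, holds on any mean-square neighborhood of white noise.

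For $k=1$, substituting $r=e^{-\tau}$ in (6) gives
$$R_1(J)=\cosh\tau,\qquad \tau\tanh(\tau/2)=J.$$
Thus $R_1(J)=1+J+O(J^2)$ for small $J$, and $R_1(J)\sim e^J/2$ for large $J$. Equivalently, the infimum of the information needed to create a spurious pole of modulus at least $\lambda>1$ is
$$\sqrt{\frac{\lambda-1}{\lambda+1}}\ \operatorname{arcosh}\lambda\quad\text{nats}.$$

Strong instability already occurs with two states.

**Example 1.** Let $u_t=\sqrt{0.99}\,u_{t-2}+e_t$ with $\Sigma_e=0.01$, and let
$$y_t=0.1\,u_{t-1}+u_{t-2}+\sqrt{0.005}\,v_t.$$
Take $k=1$ and $m=0$. The input has unit variance, and $u_{t-1}$ is independent of $(u_t,u_{t-2})$. Hence $\operatorname{Cov}(y_{t+1},y_t\mid u_t)=0.1$ and $\operatorname{Var}(y_t\mid u_t)=0.025$, so $G_1=4$. Here $\mathcal J=\log10$, for which $R_1\approx7.13$.

## IV. Worst-Case Bias

The quantity $R_k(J)$ also governs the loss at finite horizons. Define
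$$W_{k,H}(J)\triangleq\sup_{\mathcal X(J)}\frac{\mathcal B_{k,H}}{\operatorname{tr}\Sigma_y}.$$

**Proposition 3.** *For all $J>0$, $m\ge0$ and $H=nk$ with $n,k\ge1$,*
$$\frac1{11n}\,R_k(J)^{2(n-1)}\ \le\ W_{k,H}(J)\ \le\ 6kn^3\,R_k(J)^{2(n-1)}.$$
*The lower bound is met by a scalar open-loop experiment with nilpotent $A$.*

By (5), the bias in that experiment is at least $R_k(J)^{2(n-1)}/(11nH)$ times the bias of the direct predictor. To compare different values of $k$, we need the growth of $R_k(J)$.

**Proposition 4.** *For all $J>0$ and $k\ge1$, $\log R_k(J)\le\sqrt{8Jk}+J$. For fixed $J>0$, as $k\to\infty$,*
$$\log R_k(J)\ge\sqrt{8Jk}-\log k-O(1).$$

### A. Comparison

When $\mathcal J=0$, Proposition 3 gives a bias polynomial in $H$ for every $k$. For fixed $J>0$ the picture is as follows, where the first three rows hold up to factors polynomial in $H$.

| Predictor | Worst-case normalized bias |
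|---|---|
| Single-step, $k=1$ | $(\cosh\tau)^{2(H-1)}$ |
| $k$-step | $R_k(J)^{2(H/k-1)}$ |
| One recursive step, $k=H/2$ | $\exp(4\sqrt{JH})$ |
| Direct, $k=H$ | at most $H$ |

A $k$-step model is applied $k$ times less often than a single-step model, which suggests that the compounding exponent should fall as $1/k$. However, the fitted model itself can become more unstable as $k$ grows. The two effects combine to give
$$\lim_{n\to\infty}\frac{\log W_{k,nk}(J)}{2nk}=\frac{\log R_k(J)}{k}=\sqrt{\frac{8J}{k}}+O\Big(\frac{\log k}{k}\Big).$$

Since $R_k(J)>1$ for every $k$, Proposition 4 also yields $c>0$, depending only on $J$, with $\log R_k(J)\ge c\sqrt k$ for all $k$. For $n\ge2$ we have $2(n-1)\sqrt k\ge\sqrt H$, and so
$$W_{k,H}(J)\ge\frac{e^{c\sqrt H}}{11H}\qquad\text{for every proper divisor $k$ of $H$.}$$
Among the predictors (4), only the direct one has worst-case bias polynomial in the horizon.

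The obstruction lies in the training horizon. A single-step model that minimizes the full $H$-step loss, as in [1], [2], also satisfies the bound in (5), because its class contains the zero predictor.

## V. Conclusion

For stable linear Gaussian systems, we found the best bound on the spectral radius of the limiting least-squares model in terms of the information carried by the input. The same quantity determines the worst-case rollout loss up to polynomial factors. Multi-step training lowers the worst-case compounding exponent, but only at a square-root rate.

We leave three questions open: (1) the sharp bound for a fixed state dimension; (2) the sharp bound for models that use several past observations; and (3) the extension to unstable systems identified under stabilizing feedback.

## Appendix

Throughout, $r$ and $R=R_k(J)$ are given by (6). We use three standard facts.

**Spectral factorization [14].** A rational matrix function that is finite and positive definite on the unit circle equals $\Theta\Theta^*$ there, for some square rational $\Theta$ such that $\Theta$ and $\Theta^{-1}$ have no poles in the closed unit disc.

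**Power inequality [13].** Every square matrix satisfies $\|X^i\|\le2w(X^i)\le2w(X)^i$.

**Covariance norms.** For $X\succeq0$, let $\|x\|_X^2=\sup_c\,(2\operatorname{Re}c^*x-c^*Xc)$. This equals $x^*X^\dagger x$ on the range of $X$ and is infinite elsewhere. Then $TXT^*\preceq Y$ if and only if $\|Tx\|_Y\le\|x\|_X$ for all $x$. Suppose a Gaussian vector with covariance $X$ is observed through a matrix $T$ in independent standard normal noise. Its posterior covariance is
$$\mathcal U(X,T)=X-XT^\top(I+TXT^\top)^{-1}TX,$$
and $\|x\|^2_{\mathcal U(X,T)}=\|x\|_X^2+\|Tx\|^2$.

**Lemma 1.** *Let $\Theta(z)=\sum_i\Theta_iz^i$ be a $d\times d$ rational function with no poles in the closed unit disc. Suppose that $\Theta(z)\Theta(z)^*\succeq I$ for $|z|\le1$ and that $\log|\det\Theta(0)|\le J$. Then $\|\Theta_i\|\le c_i$ for all $i$.*

*Proof.* Write $X\ll f$ if the norm of each Taylor coefficient of $X$ is at most the corresponding coefficient of $f$. This relation is preserved by sums and products. Since the $c_i$ increase with $J$, we may assume $\log|\det\Theta(0)|=J\ge0$.

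Let $\mu=\max_{|z|=1}\|\Theta(z)\|^2$, and fix an integer $Q>d\mu$. On the circle, define
$$Y_j=I+\frac jQ(\Theta\Theta^*-I),\qquad j=0,\dots,Q.$$
Take spectral factors $Y_j=\Theta_{(j)}\Theta_{(j)}^*$, with $\Theta_{(0)}=I$ and $\Theta_{(Q)}=\Theta$. Put $\Psi_j=\Theta_{(j)}^{-1}\Theta_{(j-1)}$, so that $\Theta=\Psi_1^{-1}\cdots\Psi_Q^{-1}$.

We have $Y_{j-1}\preceq Y_j\preceq(1+\mu/Q)Y_{j-1}$. Hence $\|\Psi_j\|\le1$ and $\|\Psi_j^{-1}\|^2\le1+\mu/Q$ on the circle. By the maximum principle, these bounds hold in the disc. The numbers $\delta_j=-\log|\det\Psi_j(0)|$ therefore satisfy
$$0\le\delta_j\le\frac{d\mu}{2Q}<1,\qquad\sum_j\delta_j=J.$$

Choose a constant unitary $V_j$ with $V_j\Psi_j(0)\succ0$, and let $X_j=I-V_j\Psi_j$. Each eigenvalue $\lambda$ of $V_j\Psi_j(0)$ lies in $(0,1]$ and satisfies $1-\lambda\le-\log\lambda\le\delta_j$. Thus $0\preceq X_j(0)\preceq\delta_jI$.

On the circle, $X_j+X_j^*$ is positive semidefinite with mean $2X_j(0)$. By Cauchy–Schwarz, all its Fourier coefficients have norm at most $2\delta_j$. Those of positive index are the Taylor coefficients of $X_j$, so $X_j\ll\delta_j\frac{1+z}{1-z}$.

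Expanding $\Psi_j^{-1}=(I-X_j)^{-1}V_j$ in a Neumann series near $z=0$ gives
$$\Theta\ll\prod_{j=1}^Q\Big(1-\delta_j\frac{1+z}{1-z}\Big)^{-1}.$$
As $Q\to\infty$, the right side converges to $\phi$ uniformly on $|z|\le1/2$, and hence coefficientwise. ∎

### A. Proof of Proposition 1

A change of input coordinates affects neither $G_k$, $\mathcal J$, nor the predictions. We may therefore assume $\Sigma_e=I$.

*Step 1: An augmented state.* Under feedback, future inputs are correlated with future noise. We handle this by placing that noise in the state:
$$s_t=(x_t,\ q_t,\ w_{t:t+k-1},\ v_{t:t+k}).$$
Then, for suitable matrices,
$$s_{t+1}=\bar As_t+\bar Bu_t+\omega_t,\qquad y_t=\bar Cs_t,\qquad u_t=Ks_t+e_t,$$
where $\omega_t$ inserts $w_{t+k}$ and $v_{t+k+1}$ into the last noise slots. Up to ordering, $\bar A$ is block triangular, with diagonal blocks $A$, $A_q$ and nilpotent shifts. Hence $\rho(\bar A)<1$.

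The variables $\omega_{t:t+k-1}$ are independent of $(s_t,u_{\le t+k-1})$, and they do not enter the inputs up to time $t+k-1$. For $0\le j<k$ we therefore have
$$u_{t+j}=K\bar A^js_t+e_{t+j}+(\text{a linear function of }u_{t:t+j-1}).\tag{7}$$
Also, $e_{t:t+k-1}$ is independent of $(s_t,u_{<t})$.

Let $F=\bar A^k$, and let $\mathcal O$ be the block column with blocks $K,K\bar A,\dots,K\bar A^{k-1}$. Define
$$P=\operatorname{Cov}(s_t\mid U_t),\qquad M=\operatorname{Cov}(s_t\mid U_{t-k}).$$
Note that $U_{t-k}=u_{t-m-k:t-1}$ consists of past inputs and includes $u_{t-1}$.

*Step 2: Covariance inequalities.* Given $U_t$, the state $s_{t+k}$ equals $Fs_t$ plus a known term plus independent noise. By stationarity, its conditional covariance is $M$. Hence
$$FPF^\top\preceq M,\qquad\Pi=\bar CP\bar C^\top,\qquad G_k=\bar CFP\bar C^\top\Pi^{-1}.\tag{8}$$

By (7), observing $u_{t:t+k-1}$ is equivalent to observing $\mathcal Os_t+e_{t:t+k-1}$. Conditioning on more variables decreases a Gaussian covariance, so
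$$\mathcal U(M,\mathcal O)=\operatorname{Cov}(s_t\mid u_{t-m-k:t+k-1})\preceq P.\tag{9}$$
The same reasoning over one step gives
$$\bar A\,\mathcal U(M,K)\bar A^\top\preceq\operatorname{Cov}(s_{t+1}\mid u_{t-m-k:t})\preceq M.\tag{10}$$
Finally, $I+KMK^\top=\operatorname{Cov}(u_t\mid U_{t-k})\preceq\operatorname{Cov}(u_t\mid u_{t-1})$, so
$$\tfrac12\log\det(I+KMK^\top)\le J.\tag{11}$$

*Step 3: A return difference inequality with matrix argument.* Set
$$\Theta_0=(I+KMK^\top)^{1/2},\qquad\Lambda=\bar AMK^\top\Theta_0^{-1},\qquad\Theta(z)=\Theta_0+zK(I-z\bar A)^{-1}\Lambda .$$
Then (10) states that $\Lambda\Lambda^\top-\bar AM\bar A^\top\succeq-M$.

For a square matrix $Z$ with $\|Z\|\le1$, define $\Theta(Z)=\sum_iZ^i\otimes\Theta_i$ and $\Phi=\sum_iZ^i\otimes K\bar A^i$. These satisfy
$$\Theta(Z)=I\otimes\Theta_0+\Phi(Z\otimes\Lambda),\qquad\Phi=I\otimes K+\Phi(Z\otimes\bar A).$$
Use the first identity to expand $\Theta(Z)\Theta(Z)^*$, and the second to expand $\Phi(I\otimes M)\Phi^*$. The cross terms agree, because $\Lambda\Theta_0=\bar AMK^\top$. Subtracting,
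$$\Theta(Z)\Theta(Z)^*-\Phi(I\otimes M)\Phi^*=I+\Phi\big(ZZ^*\otimes(\Lambda\Lambda^\top-\bar AM\bar A^\top)\big)\Phi^*.$$
Therefore
$$\Theta(Z)\Theta(Z)^*\succeq I+\Phi\big((I-ZZ^*)\otimes M\big)\Phi^*.\tag{12}$$

For scalar $Z=z$, (12) gives $\Theta(z)\Theta(z)^*\succeq I$ on the closed disc. By (11) and Lemma 1, $\|\Theta_i\|\le c_i$.

Now take $Z=Z_\zeta$ with $|\zeta|\le r$. Each block of $\Theta(Z_\zeta)$ has norm at most the corresponding entry of $\phi(Z_r)$. Hence
$$\|\Theta(Z_\zeta)\|\le\|\phi(Z_r)\|=1/r.$$
We have $I-Z_\zeta Z_\zeta^*=(1-|\zeta|^2)b_0b_0^\top$. Since $Z_\zeta^{lk+j}b_0=\zeta^lb_j$ for $0\le j<k$, we also have
$$\Phi(b_0\otimes I)=\mathcal O(I-\zeta F)^{-1}\triangleq\mathcal O_\zeta .$$
Thus (12) yields
$$I+(1-|\zeta|^2)\,\mathcal O_\zeta M\mathcal O_\zeta^*\preceq r^{-2}I,\qquad|\zeta|\le r.\tag{13}$$

*Step 4: The numerical radius.* Let $|\zeta|=r$, so that (13) becomes $\mathcal O_\zeta M\mathcal O_\zeta^*\preceq r^{-2}I$. Let $x$ lie in the complex range of $P$. By (9) and (8),
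$$\|Fx\|_P^2\le\|Fx\|_M^2+\|\mathcal OFx\|^2\le\|x\|_P^2+\|\mathcal OFx\|^2.$$
In particular, $Fx$ lies in the range of $P$. Put $g=(I-\zeta F)x$. Then
$$\|\mathcal OFx\|=\|\mathcal O_\zeta Fg\|\le r^{-1}\|Fg\|_M\le r^{-1}\|g\|_P.$$
Combining the last two displays,
$$(1+r^2)\|x\|_P^2-2\operatorname{Re}\big(\zeta\,x^*P^\dagger Fx\big)=\|g\|_P^2-r^2\big(\|Fx\|_P^2-\|x\|_P^2\big)\ge0.$$
The phase of $\zeta$ is arbitrary, so $|x^*P^\dagger Fx|\le R\|x\|_P^2$.

Take $x=P\bar C^\top\Pi^{-1/2}a$. By (8), the inequality reads
$$|a^*\Pi^{-1/2}G_k\Pi^{1/2}a|\le R\|a\|^2.$$
This is the numerical radius bound, and the spectral radius never exceeds the numerical radius. ∎

### B. Proof of Proposition 2

We first build a stationary process that attains $R$ exactly, and then approximate it by experiments.

Let $\nu_t$ be i.i.d. standard normal. Identify a function $f=\sum_{i\in\mathbb Z}f_iz^i$ in $L^2$ of the circle, with real coefficients, with the random variable $\sum_if_i\nu_{-i}$. Inner products are then covariances, and advancing time by $j$ is multiplication by $z^{-j}$. Let $\mathcal H_+$ be the closed span of $z,z^2,\dots$.

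Let $S=1/\phi=\sum_{i\ge0}S_iz^i$. This function is bounded and analytic in the disc, has modulus one on the circle except at $z=1$, and satisfies $S(0)=e^{-J}$. The variables
$$\tilde u_j=z^{-j}S,\qquad j\in\mathbb Z,$$
are therefore i.i.d. standard normal, and $\tilde u_j\in\mathcal H_+$ for $j<0$.

**Lemma 2.** *There are $\xi\in\mathcal H_+$ and a unit vector $\alpha\in\mathbb R^k$ such that*

1. *$\langle\xi,\tilde u_j\rangle=\alpha_j$ for $0\le j<k$, and $\langle\xi,\tilde u_j\rangle=0$ for $j<0$;*
2. *$\Delta\triangleq\|\xi\|^2-1>0$ and $\langle z^{-k}\xi,\xi\rangle=R\Delta$.*

*Proof.* For $\beta\in\mathbb R^k$, define
$$p_\beta=\sum_{j=0}^{k-1}\beta_j\tilde u_j,\qquad\hat p_\beta=\frac{p_\beta}{1-rz^{-k}}=\sum_{l\ge0}(\beta^\top Z_r^lb_0)\,\tilde u_l .$$
Let $\kappa_\beta$ be the projection of $\hat p_\beta$ onto $\mathcal H_+$.

We have $\|\hat p_\beta\|^2=\|\beta\|^2/(1-r^2)$. For $l\ge0$, the coefficient of $z^{-l}$ in $\hat p_\beta$ is
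$$\sum_{i\ge0}S_i\,\beta^\top Z_r^{l+i}b_0=\beta^\top S(Z_r)Z_r^lb_0 .$$
The squares of these coefficients sum to $\|S(Z_r)^\top\beta\|^2/(1-r^2)$. By subtraction and polarization,
$$\langle\kappa_\beta,\kappa_{\beta'}\rangle=\beta^\top\Gamma\beta',\qquad\Gamma=\frac{I-S(Z_r)S(Z_r)^\top}{1-r^2}.$$
By (6), the smallest singular value of $S(Z_r)=\phi(Z_r)^{-1}$ is $r$. Hence $\Gamma\alpha=\alpha$ for some real unit vector $\alpha$. Set
$$\eta=\kappa_\alpha-r\sum_{j=0}^{k-1}\alpha_j\tilde u_{j-k},\qquad\xi=\frac{\eta}{1-rz^k}.$$
Both belong to $\mathcal H_+$.

For $j<0$ and every $\beta$, we have $\langle\kappa_\beta,\tilde u_j\rangle=\langle\hat p_\beta,\tilde u_j\rangle=0$. It follows that $\|\eta\|^2=1+r^2$ and that
$$\langle\xi,p_\beta\rangle=\langle\eta,\hat p_\beta\rangle=\langle\eta,\kappa_\beta\rangle=\alpha^\top\Gamma\beta=\alpha^\top\beta .$$
This proves claim 1 for $0\le j<k$.

Next, $\xi=\eta+rz^k\xi$ gives
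$$\langle\xi,\tilde u_j\rangle=\langle\eta,\tilde u_j\rangle+r\langle\xi,\tilde u_{j+k}\rangle.$$
For $-k\le j<0$, the right side is $-r\alpha_{j+k}+r\alpha_{j+k}=0$. For $j<-k$ the first term vanishes, and induction completes claim 1.

By claim 1, $\Delta=\|\xi-p_\alpha\|^2$. Let $j$ be the largest index with $\alpha_j\ne0$. The coefficient of $z^{-j}$ in $p_\alpha$ is $\alpha_je^{-J}\ne0$, so $p_\alpha\notin\mathcal H_+$ and $\Delta>0$. Finally,
$$1+r^2=\|(1-rz^k)\xi\|^2=(1+r^2)\|\xi\|^2-2r\langle z^{-k}\xi,\xi\rangle,$$
which rearranges to $\langle z^{-k}\xi,\xi\rangle=R\Delta$. ∎

*The limiting process.* Fix $\theta>0$, and let
$$\tilde y_t=z^{-t}\xi+\sqrt{\theta\Delta}\,v_t,$$
with $v$ independent of $\nu$. By Lemma 2, $\tilde y_k$ is orthogonal to $\tilde u_{-m:k-1}$, and the projection of $\tilde y_0$ onto these inputs is $p_\alpha$. Conditionally on them, $\tilde y_0$ has variance $(1+\theta)\Delta$ and covariance $R\Delta$ with $\tilde y_k$. The regression (3) for this process therefore has coefficient and residual variance
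$$\tilde G_k=\frac R{1+\theta},\qquad\tilde\sigma^2=\operatorname{Var}(\tilde y_0)-\frac{R^2\Delta}{1+\theta}\ \ge\ \frac\theta{1+\theta}\operatorname{Var}(\tilde y_0).\tag{14}$$
For the inequality, note that $R\Delta=\langle z^{-k}\xi,\xi-p_\alpha\rangle\le\|\xi\|\sqrt\Delta$, so $R^2\Delta\le\|\xi\|^2\le\operatorname{Var}(\tilde y_0)$.

*Approximation by experiments.* Let $\delta>0$. As $a\uparrow1$, $S(az)\to S$ in $L^2$. For each $a<1$, the function $S(az)$ is analytic and nonzero on a neighborhood of the closed disc. A sufficiently long Taylor polynomial of it, for $a$ near one, is thus a real polynomial $D$ with no zeros in the closed disc and
$$D(0)=e^{-J},\qquad\|D\|\le1,\qquad\|D-S\|<\delta .$$

Let $u_t=\sum_iD_i\nu_{t-i}$. This input has the form (2), with $e_t=D_0\nu_t$, with $K_y=0$ and $L_q=0$, and with $q_t$ storing the last $\deg D$ values of $\nu$. The update is $\nu_t=(u_t-K_qq_t)/D_0$. The eigenvalues of $A_q$ are the reciprocals of the zeros of $D$, so $\rho(A_q)<1$. Moreover,
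$$\mathcal J\le\tfrac12\log\big(\|D\|^2/D_0^2\big)\le J,\qquad\mathbf E(u_t-\tilde u_t)^2<\delta^2.$$

Since $\xi/D\in\mathcal H_+$ and $D$ is bounded, there is a real polynomial $h$ with $h(0)=0$ and $\|hD-\xi\|<\delta$. Let
$$y_t=\sum_{i\ge1}h_iu_{t-i}+\sqrt{\theta\Delta}\,v_t .$$
This is a system (1) with nilpotent $A$ and $B_w=0$. The closed loop is also nilpotent, so we have an experiment in $\mathcal X(J)$. It satisfies $\mathbf E(y_t-\tilde y_t)^2<\delta^2$.

As $\delta\to0$, all second moments of $(u,y)$ converge to those of $(\tilde u,\tilde y)$, whose regressor covariance is nonsingular. Hence $G_k$, $\Sigma_y$ and $\mathcal B_{k,H}$, for each fixed $H$, converge to their values for the limiting process. By (14), taking $\theta$ small and then $\delta$ small proves the proposition. ∎

### C. Proof of Proposition 3

Let $d_i=y_{t+i}-\hat y_{t+i}$, so that $d_0=0$. Subtracting (4) from (3) gives
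$$d_{lk+j}=\varepsilon^j_{t+lk}+\sum_{i=0}^{l-1}G_jG_k^{\,l-1-i}\,\varepsilon^k_{t+ik}.\tag{15}$$

*Upper bound.* We use the notation of Appendix A. By (9), and by (13) at $\zeta=0$,
$$\|x\|_P^2\le\|x\|_M^2+\|\mathcal Ox\|^2\le r^{-2}\|x\|_M^2.$$
Hence $M\preceq r^{-2}P\preceq4R^2P$, and
$$\operatorname{Cov}(\varepsilon_t^k)\preceq\operatorname{Cov}(y_{t+k}\mid U_t)=\bar CM\bar C^\top\preceq4R^2\Pi .$$
Also,
$$G_j\Pi G_j^\top+\operatorname{Cov}(\varepsilon^j_t)=\operatorname{Cov}(y_{t+j}\mid U_t)\preceq\Sigma_y.$$
Proposition 1 and the power inequality give $\|\Pi^{-1/2}G_k^i\Pi^{1/2}\|\le2R^i$. Therefore
$$\mathbf E\|G_jG_k^i\varepsilon^k_t\|^2\le4R^2\,\|\Pi^{-1/2}G_k^i\Pi^{1/2}\|^2\operatorname{tr}(G_j\Pi G_j^\top)\le16R^{2i+2}\operatorname{tr}\Sigma_y .$$
The triangle inequality in (15) now yields
$$\mathbf E\|d_{lk+j}\|^2\le(1+4l)^2R^{2l}\operatorname{tr}\Sigma_y.$$
Summing over $1\le j\le k$ and $0\le l<n$, and using $\sum_{l<n}(1+4l)^2\le16n^3/3$, proves the upper bound.

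*Lower bound.* Consider the limiting process of Appendix B, to which (15) also applies. By (15), the variable $d_{nk}-\tilde G_k^{\,n-1}\varepsilon_t^k$ is a time shift of $d_{(n-1)k}$. By stationarity,
$$\tilde G_k^{\,2(n-1)}\tilde\sigma^2\le2\,\mathbf Ed_{nk}^2+2\,\mathbf Ed_{(n-1)k}^2\le2\,\mathcal B_{k,H}.$$
Take $\theta=1/(2n-1)$ in (14). Then
$$\frac{\mathcal B_{k,H}}{\operatorname{Var}(\tilde y_0)}\ge\frac1{4n}\Big(1-\frac1{2n}\Big)^{2n-2}R^{2(n-1)}\ge\frac{R^{2(n-1)}}{4en}.$$
Since $4e<11$, the approximating experiments of Appendix B satisfy the stated bound when $\delta$ is small enough. ∎

### D. Proof of Proposition 4

Recall that $1/(2r)\le R\le1/r$.

*Upper bound.* Let $\varrho\in(0,1)$. If $r\le\varrho^k$, then $\|Z_r^i\|\le r^{\lfloor i/k\rfloor}\le\varrho^{\,i-k}$, and so
$$1/r=\|\phi(Z_r)\|\le\varrho^{-k}\phi(\varrho).$$
If $r>\varrho^k$, the same bound holds because $\phi(\varrho)\ge1$. Put $\varrho=e^{-s}$ and use $\coth x\le1+1/x$ to get
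$$\log R\le ks+J\coth(s/2)\le ks+\frac{2J}s+J.$$
The choice $s=\sqrt{2J/k}$ gives the claim.

*Lower bound.* The first column of $\phi(Z_r)$ is entrywise at least $(c_0,\dots,c_{k-1})^\top$. Hence $1/r\ge k^{-1/2}\sum_{i<k}c_i$. This sum is the coefficient of $z^{k-1}$ in
$$\frac{\phi(z)}{1-z}=e^J\sum_{l\ge0}\frac{(2J)^l}{l!}\,\frac{z^l}{(1-z)^{l+1}},$$
and therefore equals $e^J\sum_l\binom{k-1}{l}(2J)^l/l!$.

Keep only the term $l=\lfloor\sqrt{2Jk}\rfloor$, which satisfies $1\le l<k$ for large $k$. We use $\binom{k-1}l\ge(k-l)^l/l!$, together with $2Jk\ge l^2$ and $l!\le e\,l^{\,l+1/2}e^{-l}$. These give
$$\sum_{i<k}c_i\ge\Big(\frac{l^l}{l!}\Big)^2\Big(1-\frac lk\Big)^l\ge\frac{e^{2l-2}}{l}\Big(1-\frac lk\Big)^l .$$
The last factor converges to $e^{-2J}$. Taking logarithms yields $\log R\ge\sqrt{8Jk}-\log k-O(1)$. ∎
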